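\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\rr}{\rho_{\rm r}}
\newcommand{\er}{\epsilon_{\rm r}}
\newcommand{\sn}{\sigma^2_{\rm n}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}

\title{Reweighted $l_1$-norm Penalized LMS and Its Analysis by Two
Scalar Recursions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Short proofs are given for the convergence results of Taheri and
Vorobyov on the reweighted $l_1$-norm penalized least mean square
(LMS) algorithm. Their theorem that the mean coefficient error is
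bounded follows from one inequality: at each step, the norm of the
mean error is at most a weighted average of its previous value and a
constant. No change of coordinates, solution of the recursion, or
summation of a series is needed. The bound holds at every iteration
and on the largest possible range of step sizes. Their expression for
the excess mean square error (MSE) follows from expanding one weighted
square, without any recursion for the error covariance matrix. The
same expansion also proves that the mean square error is bounded.
\end{abstract}

\begin{keyword}
Excess mean square error \sep Least mean square (LMS) \sep Mean
stability \sep Sparse channel estimation.
\end{keyword}
\end{frontmatter}

\section{Introduction}
Sparsity-aware least mean square (LMS) algorithms estimate a channel
impulse response (CIR) by adding to the LMS update a term that pulls
the coefficients toward zero \cite{CGH09,CGH10}. In the reweighted
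$l_1$-norm penalized LMS algorithm, the pull on each coefficient is
weakened according to the size of its previous estimate. Taheri and
Vorobyov \cite{TV14} prove that the mean coefficient error of this
algorithm is bounded. This is their Theorem~1, and it is the main
subject of the present paper. They also derive an expression for the
excess mean square error (MSE).

The proof in \cite{TV14} rotates the error into the eigenbasis of the
input covariance matrix, bounds the rotated penalty term, solves the
recursion, sums a geometric series in each coordinate, and rotates
back. The closest earlier result is the mean stability theorem of
Di~Lorenzo and Sayed \cite[Theorem~1]{DS13} for sparse diffusion LMS.
There, and in \cite{NRFS16}, the iterated recursion is bounded by a
series in a block maximum norm. The recent white-input analysis in
\cite{Salman26} also solves the recursion first. In \cite{WTH18}, a
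mean recursion of the same kind is handled by an appeal to
bounded-input bounded-output stability.

At the level of second moments, the analyses in \cite{TV14,CRSB16}
propagate the whole error covariance matrix. A scalar expansion for
regularized LMS with white input is given in \cite{CGH10}. Scalar
recursions for weighted norms are the basis of the energy conservation
method \cite{SAN03}, which is applied to sparse algorithms in
\cite{DS13}.

In this paper, each of the two results of \cite{TV14} is read off a
single step of the algorithm. For the mean, we exhibit a ball that the
mean error cannot leave. This is the standard one-step estimate behind
input-to-state stability (see, e.g., \cite{JW01}), and the radius is
the single-node form of the bias bound in \cite{DS13}. The gain over
the proofs above is therefore one of economy, and no new stability
principle is claimed. For the excess MSE, we use the weighted norms of
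\cite{SAN03}. The weight is the matrix by which the covariance
equation is multiplied in \cite[(33)]{TV14}. Applying it before
expanding replaces the matrix calculation \cite[(24)--(37)]{TV14} by
one scalar identity.\footnote{Equation numbers of \cite{TV14} refer to
the arXiv version. No result of \cite{TV14} is used in the proofs.}

Sections~\ref{sec:model} and~\ref{sec:alg} fix the model and the
algorithm. The proofs are in Section~\ref{sec:conv}. Two examples in
Section~\ref{sec:ex} mark the limits of the mean convergence theorem,
and Section~\ref{sec:conc} gives the conclusions.

\section{System Model and Preliminaries}
\label{sec:model}
Let $\bw\in\mathbb{R}^N$ be the CIR, $\bw_k$ its estimate at time $k$,
and $\bv_k\triangleq\bw_k-\bw$ the coefficient error vector. With
input vector $\bx_k$ and noise $n_k$, the desired response and the
error signal are
\begin{equation}
d_k=\bw^T\bx_k+n_k,\qquad
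e_k\triangleq d_k-\bw_k^T\bx_k=n_k-\bx_k^T\bv_k .
\label{eq:model}
\end{equation}
The matrix $\bR\triangleq E[\bx_k\bx_k^T]$ does not depend on $k$, and
its extreme eigenvalues are $\lambda_{\min}$ and $\lambda_{\max}$. We
write $\|\cdot\|$ for the Euclidean norm and for the matrix norm that
it induces. For a symmetric matrix, this norm is the largest absolute
value of an eigenvalue.

The statistical assumptions are those used in \cite{TV14}.
\begin{itemize}
\item[A1.] The noise samples are independent and identically
distributed with mean zero and variance $\sn$, and they are
independent of the input sequence. The vector $\bx_k$ is independent
of $\bv_k$.
\item[A2.] (Section~\ref{ssec:mse} only.) The vector $\bx_k$ is
zero-mean Gaussian and independent of the pair $(\bw_k,\bw_{k-1})$.
\end{itemize}
Independence of the pair is what allows $\bR$ to be factored out of
the penalty terms in \cite[(26)]{TV14}. The step size $\mu$ is taken
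in $0<\mu<1/\lambda_{\max}$ in \cite[Section~2.1]{TV14}. The excess
MSE at time $k$ is
\begin{equation}
\xi_k\triangleq E\big[(\bx_k^T\bv_k)^2\big]=E\big[\bv_k^T\bR\bv_k\big].
\label{eq:xi}
\end{equation}

\section{Reweighted $l_1$-norm Penalized LMS Algorithm}
\label{sec:alg}
Starting from given vectors $\bw_{-1}$ and $\bw_0$, the algorithm
computes
\begin{equation}
\bw_{k+1}=\bw_k+\mu e_k\bx_k-\rr\bg_k,\qquad
\bg_k\triangleq\frac{\sgn(\bw_k)}{\er+|\bw_{k-1}|},
\label{eq:update}
\end{equation}
where $\rr,\er>0$, and the sign, absolute value, and division act
entry by entry. Setting $\rr=0$ gives the standard LMS. Every entry of
$\bg_k$ has magnitude at most $1/\er$, so that
\begin{equation}
\|\bg_k\|\le\sqrt{N}/\er .
\label{eq:g}
\end{equation}
By induction on $k$, the vector $\bv_k$ has a finite first moment
under A1, and a finite second moment under A1 and A2.

\section{Convergence Study}
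\label{sec:conv}

\subsection{Mean Convergence}
By \eqref{eq:model} and A1, $E[e_k\bx_k]=-\bR E[\bv_k]$. Subtracting
$\bw$ in \eqref{eq:update} and taking expectations therefore gives
\begin{equation}
E[\bv_{k+1}]=(\bI-\mu\bR)E[\bv_k]-\rr E[\bg_k].
\label{eq:mean}
\end{equation}
The following is Theorem~1 of \cite{TV14}, with the range of step
sizes doubled and with a bound that is valid at all times.

\begin{theorem}
\label{thm:mean}
Let $0<\mu<2/\lambda_{\max}$, and let the largest eigenvalue of
$\bI-\mu\bR$ be less than $1$. Then $E[\bv_k]$ is bounded. Precisely,
for all $k\ge0$,
\[
\|E[\bv_k]\|\le\max\{\|\bv_0\|,r\},\quad\text{where}\quad
r\triangleq\frac{\rr\sqrt{N}}{\er(1-q)},\quad
q\triangleq\|\bI-\mu\bR\| .
\]
\end{theorem}

\begin{proof}
The eigenvalues of the symmetric matrix $\bI-\mu\bR$ lie in $(-1,1)$,
so $q<1$. By \eqref{eq:mean} and \eqref{eq:g},
\begin{equation}
\|E[\bv_{k+1}]\|\le q\,\|E[\bv_k]\|+(1-q)\,r .
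\label{eq:avg}
\end{equation}
A weighted average of two numbers is at most the larger one, and the
claim follows by induction.
\end{proof}

The asymptotic estimates come from the same inequality. Subtracting
$r$ from both sides of \eqref{eq:avg} shows that
$\|E[\bv_k]\|-r\le q^k(\|\bv_0\|-r)$, and hence
$\limsup_k\|E[\bv_k]\|\le r$. Likewise, let $\bu$ be a unit
eigenvector of $\bR$ whose eigenvalue $\lambda$ satisfies
$0<\mu\lambda\le1$. Multiplying \eqref{eq:mean} by $\bu^T$ gives
\[
|\bu^TE[\bv_{k+1}]|\le(1-\mu\lambda)\,|\bu^TE[\bv_k]|
+\mu\lambda\,\frac{\rr\|\bu\|_1}{\mu\lambda\er},
\]
so that $\limsup_k|\bu^TE[\bv_k]|\le\rr\|\bu\|_1/(\mu\lambda\er)$.
This contains the coordinate bound obtained inside the proof in
\cite{TV14}, where $\|\bu\|_1$ is replaced by its maximum $q_m$ over
an orthonormal eigenbasis.

Since the proof involves only one step, it also covers a variable step
size, which is an extension suggested in \cite{TV14}. Take any
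deterministic $\mu_k\in(0,1/\lambda_{\max}]$, and replace $\rr$ by
$\mu_k\gamma_{\rm r}$ with a fixed $\gamma_{\rm r}>0$. For
$\lambda_{\min}>0$, inequality \eqref{eq:avg} then holds with
$q=1-\mu_k\lambda_{\min}$ and with the fixed radius
$r=\gamma_{\rm r}\sqrt N/(\er\lambda_{\min})$, so the induction is
unchanged.

\subsection{Excess MSE}
\label{ssec:mse}
Assume now A1, A2, and $0<\mu<1/\lambda_{\max}$. The matrix
$\bW\triangleq(\bI-\mu\bR)^{-1}$ is then positive definite. Define
$V_k\triangleq E[\bv_k^T\bW\bv_k]$ and
\[
\eta\triangleq\mu\tr\{\bR\bW\},\qquad
\alpha_k\triangleq2\rr E[\bg_k^T\bv_k],\qquad
\beta_k\triangleq\rr^2E[\bg_k^T\bW\bg_k].
\]
The last three are the quantities denoted by the same letters in
\cite[(37), (40), (47)]{TV14}.

\begin{theorem}
\label{thm:mse}
For all $k\ge0$,
\begin{equation}
V_{k+1}-V_k=\mu\eta\sn-\mu(2-\eta)\xi_k+\beta_k-\alpha_k .
\label{eq:energy}
\end{equation}
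Suppose, as in \cite{TV14}, that $\eta\ne2$ and that
$E[\bv_k\bv_k^T]$, $\alpha_k$, and $\beta_k$ converge. Then the limits
$\xi,\alpha,\beta$ of $\xi_k,\alpha_k,\beta_k$ satisfy
\begin{equation}
\xi=\frac{\eta}{2-\eta}\sn+\frac{\beta-\alpha}{\mu(2-\eta)} .
\label{eq:emse}
\end{equation}
\end{theorem}

\begin{proof}
Write $E'$ for expectation given $(\bw_k,\bw_{k-1})$, and drop the
index $k$. The noise sample is independent of $(\bx,\bv,\bg)$. For
zero-mean jointly Gaussian scalars, Isserlis' formula states that
$E[a^2bc]=E[a^2]E[bc]+2E[ab]E[ac]$. Applying it to $a=\bx^T\bv$ and
two entries of $\bx$, we have
\[
E'[e\bx]=-\bR\bv,\qquad
E'[e^2\bx^T\bW\bx]=(\sn+\bv^T\bR\bv)\tr\{\bR\bW\}+2\bv^T\bR\bW\bR\bv .
\]
Expanding the weighted square of $\bv_{k+1}=\bv+\mu e\bx-\rr\bg$ thus
gives
\begin{align*}
E'[\bv_{k+1}^T\bW\bv_{k+1}]
={}&\bv^T\bW\bv-2\mu\,\bv^T(\bI-\mu\bR)\bW\bR\bv
+\mu\eta\,(\sn+\bv^T\bR\bv)\\
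&-2\rr\,\bg^T\bW(\bI-\mu\bR)\bv+\rr^2\,\bg^T\bW\bg .
\end{align*}
Both products of $\bW$ with $\bI-\mu\bR$ equal $\bI$. Taking
expectations yields \eqref{eq:energy}. If $E[\bv_k\bv_k^T]$ converges,
the left side of \eqref{eq:energy} tends to zero, and \eqref{eq:emse}
follows.
\end{proof}

The remaining statements of \cite{TV14} about $\beta_k$ and $\alpha_k$
are direct consequences of the definitions. From \eqref{eq:g} and
$\|\bW\|=(1-\mu\lambda_{\max})^{-1}$,
\begin{equation}
0\le\beta_k\le\frac{N\rr^2}{\er^2(1-\mu\lambda_{\max})} .
\label{eq:beta}
\end{equation}
Next, let
\[
\tilde\alpha_k\triangleq2\rr E\left[
\left\|\frac{\bw_k}{\er+|\bw_{k-1}|}\right\|_1
-\left\|\frac{\bw}{\er+|\bw_{k-1}|}\right\|_1\right].
\]
Then
\[
\alpha_k-\tilde\alpha_k=2\rr\sum_{i=1}^N
E\left[\frac{|w_i|-w_i\sgn(w_{i,k})}{\er+|w_{i,k-1}|}\right].
\]
Every numerator is non-negative, and therefore
\begin{equation}
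0\le\alpha_k-\tilde\alpha_k\le
\frac{2\rr}{\er}\big(\|\bw\|_1-\bw^TE[\sgn(\bw_k)]\big).
\label{eq:alpha}
\end{equation}
The left inequality is the subgradient inequality used in
\cite{CGH10}. Under the additional assumption
$E[\sgn(\bw_k)]\to\sgn(\bw)$ made in \cite{TV14}, the right side tends
to zero. Hence $\alpha=\lim_k\tilde\alpha_k$, which is the expression
for $\alpha$ given there.

The first term of \eqref{eq:emse} is the excess MSE of the standard
LMS. Put $\alpha'\triangleq\alpha/\rr$ and
$\beta'\triangleq\beta/\rr^2$, both of which depend on $\rr$. For
$\eta<2$, the penalty lowers the excess MSE exactly when
$\rr\beta'<\alpha'$. This is the criterion of \cite{TV14}.

Identity \eqref{eq:energy} remains useful when no limit is assumed to
exist. The condition $\eta<2$ below is the classical mean square
stability condition for the standard LMS with Gaussian input
\cite{FW85}.

\begin{corollary}
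If $\lambda_{\min}>0$ and $\eta<2$, then $E[\|\bv_k\|^2]$ is bounded,
and
\[
\frac1K\sum_{k=0}^{K-1}\xi_k=\frac{\eta}{2-\eta}\sn
+\frac{1}{\mu(2-\eta)K}\sum_{k=0}^{K-1}(\beta_k-\alpha_k)+O(1/K).
\]
\end{corollary}

\begin{proof}
By \eqref{eq:alpha},
$-\alpha_k\le-\tilde\alpha_k\le2\rr\|\bw\|_1/\er$. Together with
\eqref{eq:beta}, this gives $\mu\eta\sn+\beta_k-\alpha_k\le C$ for a
constant $C$. Also,
$\xi_k\ge\lambda_{\min}(1-\mu\lambda_{\max})V_k$. Hence
\eqref{eq:energy} implies
\[
V_{k+1}\le(1-c)V_k+C,\qquad
c\triangleq(2-\eta)\,\mu\lambda_{\min}(1-\mu\lambda_{\max})
\in(0,1/2].
\]
As in Theorem~\ref{thm:mean}, induction gives
$E[\|\bv_k\|^2]\le V_k\le\max\{V_0,C/c\}$. Summing \eqref{eq:energy}
over $0\le k<K$ and dividing by $\mu(2-\eta)K$ proves the second
claim.
\end{proof}

\section{Analytical Examples}
\label{sec:ex}
In both examples, $N=1$, $w=0$, $n_k=0$, and the inputs are
independent random signs. Then $\bR=1$, the error is deterministic,
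A1 holds, and \eqref{eq:update} becomes
\[
v_{k+1}=(1-\mu)v_k-\frac{\rr\sgn(v_k)}{\er+|v_{k-1}|} .
\]

\emph{Example 1: The range of step sizes cannot be enlarged.}
Let $\mu\ge2$ and $v_0\ne0$. Then
$|v_{k+1}|=(\mu-1)|v_k|+\rr/(\er+|v_{k-1}|)$, so $|v_k|$ increases. If
it were bounded, its increments would be bounded below by a positive
constant, which is impossible. Thus $|E[v_k]|\to\infty$, although the
only eigenvalue of $\bI-\mu\bR$ is $1-\mu<1$. In particular, Theorem~1
of \cite{TV14} has to be read together with the step size restriction
stated earlier in that paper.

\emph{Example 2: Boundedness cannot be replaced by convergence.}
Let $0<\mu<2$, and let $a$ be the positive root of
$(2-\mu)a(\er+a)=\rr$. Starting from $v_{-1}=-a$ and $v_0=a$, the
recursion gives $v_k=(-1)^ka$. The hypotheses of
Theorem~\ref{thm:mean} hold, but $E[v_k]$ has no limit.

\section{Conclusions}
\label{sec:conc}
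The mean convergence theorem for the reweighted $l_1$-norm penalized
LMS algorithm has been reduced to the single inequality
\eqref{eq:avg}, and the excess MSE expression to the single identity
\eqref{eq:energy}. Both hold under the assumptions of \cite{TV14}.
They also provide a bound on the mean error at every iteration, the
sharp range of step sizes for that bound, and boundedness in mean
square. The existence of the steady-state limits in \eqref{eq:emse}
remains an assumption, as in \cite{TV14}, while the time-averaged form
of that expression does not require it.

\end{document}
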